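# Limits of community detection criteria under degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modularities, profile likelihoods and graph cuts score a partition through its block edge counts and block sizes. We determine how accurate any such criterion can be under the degree-corrected stochastic block model of Zhao, Levina and Zhu, with fixed positive connection rates, finitely many degree values and expected degrees of order $\lambda_n\to\infty$. Let $J_1$ be the error exponent of the best affine classifier, with symmetric weight matrix, of a node's neighbor counts. With high probability, the maximizer of any function of the block counts misclassifies at least $n\exp\{-(J_1+\varepsilon)\lambda_n\}$ nodes, provided this number is at least one and ties are broken independently of the data. Under a generic condition, a criterion depending on the model parameters attains this exponent. Already for two communities and two degree values, $J_1$ can be an arbitrarily small fraction of the information-theoretic exponent. Every criterion then fails at densities where a polynomial-time algorithm recovers the communities exactly. We also find the optimal exponent for criteria that use edge counts alone, and we extend the lower bound and the unbounded gap to criteria built from any fixed finite family of connected subgraph counts.

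## 1. Introduction

A common way to find communities in a network is to assign a score to every partition of the nodes and to maximize it. Some scores are heuristic, such as the normalized cut [21] and modularity [20]. Others are profile likelihoods, derived from the stochastic block model [6] or from its degree-corrected extension [17]. All of these see a partition only through the numbers of edges within and between its blocks and the numbers of nodes in them.

Bickel and Chen [6] used this common form to develop a consistency theory under the block model. Zhao, Levina and Zhu [23] extended the theory to the degree-corrected model; see also the correction [7]. They showed that a regular criterion whose population version is maximized at the truth misclassifies a vanishing fraction of the nodes if the expected degree $\lambda_n$ diverges. It misclassifies no node if $\lambda_n/\log n\to\infty$. Since their theorem covers a whole class of criteria, one may ask how well the best member of the class performs.

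Later work has found the limits for unrestricted estimators. Under the block model, the exact recovery threshold is known [1, 2, 19], and so is the minimax error exponent [22]. For degree-corrected models, minimax exponents were obtained in [15], and thresholds for recovery from aggregated neighbor counts in [11]. Individual criteria have also been studied at logarithmic degree. Arts [3] gives an explicit sufficient condition for exact recovery by the degree-corrected profile likelihood in a Poisson model. Remark 1 there describes a result of Cerqueira and Leonardi that the ordinary likelihood reaches the threshold under the ordinary block model. These results leave open whether some criterion of the usual form is optimal under each degree-corrected model.

In this paper we show that the answer is negative, and we identify the limit of the class. The lower bound holds for arbitrary functions of the block counts, which may be discontinuous and may depend on $n$ and on the true parameters. Its exponent is that of an affine classification problem, and it is attained under a generic condition on the parameters. The ratio of this exponent to the information-theoretic one can be arbitrarily small. Adding the counts of finitely many connected subgraphs, such as triangles, paths or stars, does not remove the gap.

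The cause is exact degeneracy. Below our threshold, the network contains many small groups of nodes whose labels can be rearranged without changing any of the counts. Near-degeneracy of modularity was observed in [16], and partitions with approximately the right counts were studied at bounded degree in [4]. The usual impossibility argument [2] exchanges two nodes that have the same neighbor counts. We exchange groups of nodes whose neighbor counts agree only in their sums, or in finitely many moments, although each node may be easy to classify on its own. A limit for a different class of methods, those robust to monotone changes of the network, appears in [18].

Section 2 describes the model and the criteria. Section 3 gives the optimal exponents and compares them with the information-theoretic limit. Section 4 states the general lower bound for subgraph counts. Section 5 evaluates the exponents for a simulation design of [23], and Section 6 discusses what remains open. The proofs are collected in the Appendix.

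## 2. The network model and classes of criteria

We use the model of [23]. The *types* $(c_i,\theta_i)$, $i\in[n]$, are independent, with
$$\mathbb P(c_i=a,\ \theta_i=x_u)=\Pi_{au},\qquad a\in[K],\quad u\in[M].$$
Here $K\ge2$, $0<x_1<\dots<x_M$, $\mathbb E\theta_i=1$ and $\pi_a=\sum_u\Pi_{au}>0$. The degree variable $\theta_i$ may depend on the community label $c_i$. Given the types, the entries $A_{ij}$, $i\le j$, of the symmetric adjacency matrix are independent Bernoulli variables with means $\rho_n\theta_i\theta_jP_{c_ic_j}$.

The matrix $P$ is symmetric, has positive entries, and has no two proportional rows. Only $\rho_n$ varies with $n$, and we assume throughout that $\lambda_n=n\rho_n\to\infty$. Put
$$\mu_n=n^2\rho_n,\qquad \tilde\pi_a=\sum_ux_u\Pi_{au},\qquad W_{ab}=\tilde\pi_a\tilde\pi_bP_{ab}.$$

For a labeling $\mathbf e\in[K]^n$, let
$$O_{kl}(\mathbf e)=\sum_{ij}A_{ij}1\{e_i=k,e_j=l\},\qquad f_k(\mathbf e)=\frac1n\sum_i1\{e_i=k\}.$$
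A *block criterion* is a function
$$Q(\mathbf e)=F_n\big(O(\mathbf e)/\mu_n,\ f(\mathbf e)\big),\tag{2.1}$$
where $F_n$ is arbitrary and nonrandom. This is the class (4.1) of [23] with all conditions on $F$ removed. It contains the four criteria studied there.

An *edge criterion* is a block criterion that does not depend on $f$. Examples are the Newman–Girvan modularity, the degree-corrected profile likelihood and the normalized cut.

The estimate $\hat{\mathbf c}$ is the maximizer of $Q$ over $[K]^n$. Ties are resolved by an ordering of $[K]^n$ that is independent of the network and the types, for instance the lexicographic ordering or a uniformly random one. Some restriction of this kind is needed, because every estimator maximizes a constant criterion. The number of errors is
$$d(\mathbf e,\mathbf c)=\min_\sigma|\sigma\circ\mathbf e-\mathbf c|,$$
where $|\cdot-\cdot|$ is Hamming distance and $\sigma$ ranges over the permutations of $[K]$. We write "whp" for "with probability tending to one."

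Our upper bounds use the following condition. The lower bounds do not need it.

**(S)** If a permutation $\sigma$ satisfies $W_{\sigma(a)\sigma(b)}=W_{ab}$ for all $a,b$, then $\Pi_{\sigma(a)u}=\Pi_{au}$ for all $a,u$.

Thus every symmetry of the limiting edge counts must be a symmetry of the model. This holds, for example, if the diagonal entries of $W$ are distinct.

## 3. Optimal error rates of community detection criteria

The *profile* of node $i$ is the vector $Y_i$ with entries $Y_{il}=\lambda_n^{-1}\sum_jA_{ij}1\{c_j=l\}$. For a node of type $(a,x_u)$ it concentrates at $x_u\nu_a$, where $\nu_a=(P_{al}\tilde\pi_l)_{l\in[K]}$. For $y$ in the closed orthant $\mathbb R_+^K$, define
$$\mathcal K(y\|z)=\sum_l\Big(y_l\log\frac{y_l}{z_l}-y_l+z_l\Big),\qquad \Lambda_a(y)=\min_{u:\,\Pi_{au}>0}\mathcal K(y\|x_u\nu_a).$$
Then $\Lambda_a$ is the large deviation rate of profiles in community $a$. It is continuous and has compact sublevel sets.

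The information-theoretic exponent is
$$I^*=\min_{a\ne b}\ \min_y\ \max\{\Lambda_a(y),\Lambda_b(y)\}.$$
By the minimax theorem, $I^*$ is the smallest Chernoff–Hellinger divergence
$$D_+(z,z')=\max_{0\le\tau\le1}\sum_l\big\{\tau z_l+(1-\tau)z'_l-z_l^\tau (z_l')^{1-\tau}\big\}\ \ge\ \frac12\sum_l\Big(\sqrt{z_l}-\sqrt{z'_l}\Big)^2\tag{3.1}$$
between the mean profiles of two types from different communities.

To interpret $I^*$, discard loops and regard the types as the blocks of an ordinary block model. Pooling the neighbor types within a community does not change $D_+$, by homogeneity. For $\lambda_n=\kappa\log n$, Theorem 1 of Abbe and Sandon [2] then says that the communities can be recovered exactly if and only if $\kappa I^*\ge1$. Given the parameters, this takes polynomial time.

A *score* is a map $s=(s_1,\dots,s_K):\mathbb R^K\to\mathbb R^K$. It classifies a profile by its largest coordinate, and its error exponent is
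$$I(s)=\min\{\Lambda_a(y):\ y\in\mathbb R^K_+,\ a\ne b,\ s_b(y)\ge s_a(y)\}.$$
The minimum is attained, so
$$I(s)>t\iff s_a(y)>s_b(y)\ \text{ whenever }\Lambda_a(y)\le t\text{ and }b\ne a.\tag{3.2}$$
We use the following linear spaces of scores.

- $\mathcal S_0$ consists of the maps $s(y)=Gy$ with $G$ symmetric.
- $\mathcal S_1$ consists of the maps $s(y)=Gy+g$ with $G$ symmetric and $g\in\mathbb R^K$.
- For $r\ge2$, $\mathcal S_r$ consists of all polynomial maps of degree at most $r$.

Let $J_r=\sup_{s\in\mathcal S_r}I(s)$. At every $y$, either $s_b\ge s_a$ or $s_a\ge s_b$, and hence
$$J_0\le J_1\le J_2\le\dots\le I^*.$$

**Theorem 3.1.** *Let $\varepsilon>0$.*

*(i) If $(J_1+\varepsilon)\lambda_n\le\log n$, then for every block criterion, whp*
$$d(\hat{\mathbf c},\mathbf c)\ge n\exp\{-(J_1+\varepsilon)\lambda_n\}.$$

*(ii) Under (S), there is a Lipschitz function $F$, depending on $\varepsilon$ and the model parameters but not on $n$, such that whp every maximizer of (2.1) with $F_n=F$ satisfies*
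$$d(\hat{\mathbf c},\mathbf c)\le n\exp\{-(J_1-\varepsilon)\lambda_n\}.$$

This determines how far the condition $\lambda_n/\log n\to\infty$ of [23] can be relaxed by any choice of criterion.

**Corollary 3.1.** *Let $\lambda_n=\kappa\log n$.*

*(i) If $\kappa J_1<1$, then $\mathbb P\{d(\hat{\mathbf c},\mathbf c)=0\}\to0$ for every block criterion. Moreover, whp there is a labeling $\mathbf e$ with $d(\mathbf e,\mathbf c)>0$, $O(\mathbf e)=O(\mathbf c)$ and $f(\mathbf e)=f(\mathbf c)$.*

*(ii) If $\kappa J_1>1$ and (S) holds, then some block criterion recovers the communities exactly whp, and whp there is no such labeling.*

The two criteria shown in [23] to be consistent under degree correction are both edge criteria. That subclass has its own limit.

**Theorem 3.2.** *Both parts of Theorem 3.1 hold for edge criteria, with $J_0$ in place of $J_1$, when ties are broken uniformly at random.*

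Two cases have simple formulas.

**Proposition 3.1.** *(i) Under the standard block model, $\theta_i\equiv1$, we have $J_1=I^*$.*

*(ii) Let $K=2$, $p_a=\nu_a/\|\nu_a\|_1$ and $m_a=\|\nu_a\|_1\min\{x_u:\Pi_{au}>0\}$. Then, with $q$ ranging over probability vectors,*
$$J_0=\min_q\ \max_{a=1,2}\ m_a\big(1-e^{-\mathcal K(q\|p_a)}\big).$$

By part (i), the form (2.1) loses nothing under the standard block model when (S) holds. Under degree correction the loss has no bound.

**Theorem 3.3.** *(i) Let $r\ge0$ and $\delta>0$. There is a model with $K=2$, $\pi_1=\pi_2$ and $P_{11}P_{22}>P_{12}^2$, in which $\theta_i$ is independent of $c_i$ and takes $\lceil r/2\rceil+1$ values, such that*
$$J_r\le\delta I^*.$$

*(ii) For each $K\ge7$ there are a matrix $P$, an interval, and constant values of $\theta_i$ for $K-1$ of the communities, with the following property. Let $\pi$ be uniform. In the remaining community, let $\theta_i$ have any finitely supported law on the interval that has mean one and charges both endpoints. Then*
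$$J_1\le\frac{16}{(K-2)^2}\,I^*.$$

The models in (i) satisfy the parameter constraint of [23] for consistency of the Newman–Girvan modularity. Their construction uses gaps between the degree values. Part (ii) shows that gaps are not the only cause, since the degree values there may fill an interval as finely as we wish.

## 4. A general theorem for criteria based on subgraph counts

One might try to recover the lost information by counting larger subgraphs, as motif conductance does [5].

A *motif* $H$ is a finite connected graph with at least one edge, loops allowed, whose vertices carry labels $\chi(v)\in[K]$. Let $N_H(\mathbf e)$ be the number of injective maps from $H$ into the network that send edges to edges and send each vertex $v$ to a node $i$ with $e_i=\chi(v)$.

For a fixed finite family $\mathcal H$ of motifs, write $N_{\mathcal H}=(N_H)_{H\in\mathcal H}$ and consider
$$Q(\mathbf e)=\Phi_n\big(N_{\mathcal H}(\mathbf e),\ \mathbf e\big),\tag{4.1}$$
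where $\Phi_n$ is arbitrary and nonrandom. The second argument allows block sizes, and also any prior or penalty on labelings.

The *order* of $\mathcal H$ is the largest vertex degree among the trees in $\mathcal H$, or one if there are none. Motifs containing a cycle or a loop do not affect the order. Each $O_{kl}$ is a sum of an edge count and, when $k=l$, a loop count. Block criteria therefore have order one.

**Theorem 4.1.** *Let $\mathcal H$ have order at most $r\ge1$, let $\varepsilon>0$, and suppose that $(J_r+\varepsilon)\lambda_n\le\log n$. For every criterion of the form (4.1), whp*
$$d(\hat{\mathbf c},\mathbf c)\ge n\exp\{-(J_r+\varepsilon)\lambda_n\}.$$

Taking $\delta<1/B$ in Theorem 3.3(i) gives the following.

**Corollary 4.1.** *For every $r\ge1$ and $B>1$ there is a model with two communities such that, at $\lambda_n=B\log n/I^*$, every criterion of order at most $r$ recovers the communities exactly with probability tending to zero.*

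The network here is $B$ times as dense as exact recovery requires. Two degree values suffice for $r=2$, which covers every criterion built from finitely many paths, cycles and cliques.

Maximum degree also governs what unlabeled subgraph densities reveal about the parameters of certain block models [12]. Our question differs in that the parameters may be known and the counts are available for every candidate partition.

The proof of Theorem 4.1 has three parts. If no score in $\mathcal S_r$ reaches a given exponent, convex duality supplies a finite list of label changes whose effects on all scores cancel. We then find many disjoint places in the network where these changes leave every motif count exactly unchanged. Finally, a rank argument shows that no ordering of the labelings is likely to select one near the truth from among so many with equal counts.

## 5. Numerical evaluation

The simulations in Section 5.2 of [23] use $\theta_i\equiv1$, $P_{11}=P_{22}=4$ and $P_{12}=1$, and vary $\pi_1$. Table 1 gives the exponents for this design, computed from Proposition 3.1 and rounded.

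**Table 1.** *Optimal exponents of block criteria and edge criteria*

| $\pi_1$ | 0.5 | 0.3 | 0.2 | 0.1 |
|---|---|---|---|---|
| $J_1=I^*$ | 0.50 | 0.50 | 0.50 | 0.50 |
| $J_0$ | 0.50 | 0.41 | 0.31 | 0.17 |
| $J_1/J_0$ | 1.0 | 1.2 | 1.6 | 3.0 |

At $\pi_1=0.1$, even the best edge criterion needs about three times as many edges for exact recovery as the best block criterion. The comparison is asymptotic, but it agrees in direction with those simulations, where the two edge criteria did worst for unbalanced communities. It is known that the degree-corrected likelihood does not use degrees to classify nodes [24]. Theorem 3.2 measures the part of this loss that no function of $O$ can avoid.

## 6. Summary and discussion

Under condition (S), the best error exponents of edge criteria and block criteria are $J_0$ and $J_1$. Both can be arbitrarily small compared with $I^*$. So can the bound $J_r$ for any fixed family of subgraph counts. The bounds concern global maximizers over labelings with $K$ labels. They do not apply to procedures that fit more than $K$ blocks and merge them, or that finish by reclassifying each node with a nonlinear rule. Our results give a reason to include such a step.

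Several questions remain. We have not shown that $J_r$ is attained for $r\ge2$, so for larger motifs Theorem 4.1 is only a lower bound on the error. The criterion in Theorem 3.1(ii) depends on the parameters, and we have not determined what a single criterion can achieve over a family of models. We also do not treat bounded expected degree, growing $K$, or the boundary case $\kappa J_1=1$.

## Appendix

We write $\lambda=\lambda_n$. Implicit constants do not depend on $n$ or on the criterion in the lower bounds. We begin with four lemmas.

**Lemma A.1.** *Let $r\ge0$ and $t>J_r$. There is a nonempty finite list of triples $(a_j,b_j,y_j)$, $j\in[L]$, with $a_j\ne b_j$, with $y_j\in\mathbb R_+^K$ rational and with $\Lambda_{a_j}(y_j)<t$, such that*
$$\sum_{j=1}^L\{s_{b_j}(y_j)-s_{a_j}(y_j)\}=0\qquad\text{for all }s\in\mathcal S_r.\tag{A.1}$$

*Proof.* Choose a basis of $\mathcal S_r$ with rational coefficients. Let $v(a,b,y)$ be the vector of the values $s_b(y)-s_a(y)$ as $s$ runs through the basis.

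Fix $t'\in(J_r,t)$. The set $\{v(a,b,y):a\ne b,\ \Lambda_a(y)\le t'\}$ is compact. If its convex hull missed the origin, strict separation and (3.2) would give a score in $\mathcal S_r$ with $I(s)>t'$. This is impossible, so there is a finite relation
$$\sum_jw_j\,v(a_j,b_j,y_j)=0,\qquad w_j>0,\quad\Lambda_{a_j}(y_j)\le t'.\tag{A.2}$$

Let $\mathcal U$ be the set of vectors $v(a_j,b_j,y)$ with $j$ as in (A.2), $y\in\mathbb R^K_+$ rational and $\Lambda_{a_j}(y)<t$. We claim that $0\in\operatorname{conv}\mathcal U$. For $r\le1$ this holds because $v$ is affine in $y$ and each $y_j$ is a convex combination of nearby nonnegative rational points.

Let $r\ge2$ and suppose the claim fails. Proper separation of a point from a convex set gives $s\in\mathcal S_r$ such that the polynomials $\psi_j=s_{b_j}-s_{a_j}$ are nonpositive at the rational points in question and are not all zero. By continuity, $\psi_j\le0$ on $\{\Lambda_{a_j}<t\}$. The space $\mathcal S_r$ is translation invariant, so (A.2) gives
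$$\sum_jw_j\psi_j(y_j+z)=0\qquad\text{for every }z.$$
For all small $z\ge0$ each term is nonpositive, and hence zero. Every $\psi_j$ therefore vanishes on an open set and is the zero polynomial. This contradiction proves the claim.

The origin is thus a convex combination of finitely many rational vectors from $\mathcal U$. The weights can be taken rational, since a nonempty rational polytope has a rational point. Clear denominators and repeat each triple according to its weight. ∎

Fix an integer $h\ge2$. The *ball* $B(i)$ is the subgraph induced by the nodes within distance $h$ of $i$. It is rooted at $i$, and each of its nodes is marked with its type.

Let $\mathbb T$ be the following random marked tree. The root has a type drawn from $\Pi$. A vertex of type $(a,x_u)$ at depth less than $h$ has independent Poisson numbers of children of the types $(l,x_v)$, with means $\lambda x_ux_vP_{al}\Pi_{lv}$. Vertices at depth $h$ have no children. We need the usual branching approximation in a multiplicative form, because our events are rare.

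**Lemma A.2.** *Suppose $\lambda=O(\log n)$ and $V=\lambda^{O(1)}$. Uniformly over possible values $T,T'$ of $\mathbb T$ with at most $V$ vertices:*

*(a) $\mathbb P\{B(1)\cong T\}=(1+o(1))\,\mathbb P(\mathbb T\cong T)$;*

*(b) $\mathbb P\{B(1)\cong T,\ B(2)\cong T',\ \operatorname{dist}(1,2)>2h+1\}=(1+o(1))\,\mathbb P(\mathbb T\cong T)\,\mathbb P(\mathbb T\cong T')$;*

*(c) given $B(1)\cong T$, the expected number of nodes within distance $2h+1$ of node 1 is $O(V\lambda^{h+1})$.*

*Proof.* For types $\omega=(a,x_u)$ and $\omega'=(b,x_v)$, write $\Pi(\omega)=\Pi_{au}$ and $w(\omega,\omega')=x_ux_vP_{ab}$. Let $\omega_v$ be the type of vertex $v$, and let $T^\circ$ be the set of vertices at depth less than $h$. Then
$$\mathbb P(\mathbb T\cong T)=\frac{\prod_v\Pi(\omega_v)\prod_{vv'\in E(T)}\lambda w(\omega_v,\omega_{v'})}{|\operatorname{Aut}T|}\exp\Big\{-\lambda\sum_{v\in T^\circ}\sum_\omega\Pi(\omega)w(\omega_v,\omega)\Big\},$$
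where automorphisms preserve the root and the marks.

There are $(n-1)\cdots(n-|T|+1)/|\operatorname{Aut}T|$ ways to place $T$ in $[n]$ with its root at 1. The probability that a given placement equals $B(1)$ is the product of three factors:

- $\prod_v\Pi(\omega_v)\prod_{vv'}\rho_nw(\omega_v,\omega_{v'})$, for its types and edges;
- $1-O(V^2\rho_n)$, for the absence of other edges and loops inside it;
- $\big[\sum_\omega\Pi(\omega)\prod_{v\in T^\circ}\{1-\rho_nw(\omega_v,\omega)\}\big]^{n-|T|}$, for the absence of edges from $T^\circ$ to outside nodes.

The ratio of the two probabilities in (a) is therefore $1+O(V^2\lambda^2/n)$. The same calculation for the disjoint union of $T$ and $T'$ proves (b).

For (c), condition on all types and on the ball with its node indices. Consider the pairs with one end outside the ball and the other end outside or at depth $h$. These remain independent, with edge probabilities $O(\lambda/n)$. Every outside node within distance $2h+1$ of node 1 is joined to the ball by a path of at most $h+1$ such pairs. The expected number of these paths is $O(V\lambda^{h+1})$. ∎

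From now on we enlarge $\mathcal H$ so that it contains all labeled single edges and single loops and is closed under permutations of the labels. This does not change its order. When $r=0$, we let $\mathcal H$ consist of just the single edges and loops. Let $h$ be the largest number of vertices of a motif in $\mathcal H$.

**Lemma A.3.** *Let $r\ge0$, with $\mathcal H$ of order at most $r$ if $r\ge1$. Suppose that $(J_r+\varepsilon)\lambda\le\log n$. Put $t=J_r+\varepsilon/2$ and $R=\lceil ne^{-t\lambda}\rceil$, and take the triples of Lemma A.1. Whp there are nodes $i_{gj}$, $g\in[R]$, $j\in[L]$, with pairwise disjoint balls and with $c_{i_{gj}}=a_j$, that have the following property.*

*If $\mathbf e$ agrees with $\mathbf c$ on $B(i_{g1}),\dots,B(i_{gL})$, then changing the label of $i_{gj}$ to $b_j$ for all $j\in[L]$ leaves $N_{\mathcal H}(\mathbf e)$ unchanged.*

We call this change of labels *switch* $g$. We say that the switch is *available* at $\mathbf e$ if $\mathbf e$ agrees with $\mathbf c$ on its $L$ balls.

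*Proof.* We use three steps.

*Step 1: define neighborhoods made of interchangeable pieces.* Deleting the root of a marked tree leaves a forest of *branches*, each rooted at a child of the old root.

Let $\mathcal F$ be a set of branches, and let $\mathbf F=(F_1,\dots,F_p)$ be a sequence of rooted trees with vertex labels in $[K]$. Write $\operatorname{emb}(\mathbf F;\mathcal F)$ for the number of injective maps from the disjoint union of the $F_i$ into $\mathcal F$ that send roots to roots, edges to edges, and vertices with label $k$ to vertices in community $k$. For $p=0$ this number is one. The *signature* of $\mathcal F$ is the finite list of these numbers, over all $\mathbf F$ with at most $h$ vertices in total.

Let $q$ be a common denominator of the entries of the $y_j$, and put $\beta=\lfloor\lambda/q\rfloor$. An *$l$-bundle* is a set of $\beta$ branches whose roots lie in community $l$.

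In $\mathbb T$, condition on the type of the root and on its numbers of children in each community. The branches are then independent. A child in community $l$ has degree value $x_v$ with probability $x_v\Pi_{lv}/\tilde\pi_l$, so the law of its branch depends only on $l$.

An $l$-bundle of independent branches with this law has expected size $O(\lambda^h)$. Whp it has at most $\lambda^{h+1}$ vertices, and on this event its signature takes at most $\lambda^{O(1)}$ values. Hence there is a value $\zeta_l$, depending on $n$, such that with probability at least $\lambda^{-O(1)}$ the bundle has signature $\zeta_l$ and at most $\lambda^{h+1}$ vertices. Call such a bundle *standard*.

A marked tree of depth at most $h$ is *$j$-good* if its root is in community $a_j$ and its branches can be divided into standard bundles, with exactly $qy_{jl}$ of them $l$-bundles for each $l$. Such a tree has $O(\lambda^{h+1})$ vertices. Its root has $\beta qy_{jl}=\lambda y_{jl}+O(1)$ children in community $l$, and the number of bundles is bounded. Stirling's formula therefore gives
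$$\mathbb P(\mathbb T\text{ is }j\text{-good})\ge\lambda^{-O(1)}\exp\{-\lambda\Lambda_{a_j}(y_j)\}.\tag{A.3}$$

*Step 2: find many disjoint good balls.* Let $X_j$ be the number of nodes whose ball is a $j$-good tree. We have $ne^{-t\lambda}\ge1$ and $\Lambda_{a_j}(y_j)<t$. By (A.3) and Lemma A.2(a), $\mathbb EX_j/R$ grows faster than every power of $\lambda$.

Split pairs of nodes according to whether their distance exceeds $2h+1$. Parts (b) and (c) of Lemma A.2 give, for a constant $\alpha$,
$$\mathbb EX_j^2\le(1+o(1))(\mathbb EX_j)^2+\lambda^\alpha\,\mathbb EX_j.$$
Thus $X_j/\mathbb EX_j\to1$ in probability.

By (c) and Markov's inequality, whp at least $\mathbb EX_j/2$ of these nodes have at most $\lambda^{\alpha+1}$ nodes within distance $2h+1$. Choose the $i_{gj}$ among such nodes one at a time, each at distance greater than $2h+1$ from the earlier choices. At most $RL\lambda^{\alpha+1}=o(\mathbb EX_j)$ candidates are ever excluded, so the selection can be completed.

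*Step 3: compute the effect of a switch.* Suppose that $\mathcal F$ consists of $z_l$ standard $l$-bundles for each $l$. An embedding sends each $F_i$ into a single bundle. Hence
$$\operatorname{emb}(\mathbf F;\mathcal F)=\sum_{\psi}\ \prod_{\mathcal B}\operatorname{emb}\big((F_i)_{i:\psi(i)=\mathcal B};\ \mathcal B\big),$$
where $\mathcal B$ runs over the bundles and $\psi$ over the maps from $[p]$ to the set of bundles.

Group the maps $\psi$ by the partition of $[p]$ into nonempty fibers and by the community $l$ of the bundle assigned to each fiber. Within a group the product is constant, and it is determined by $\zeta_1,\dots,\zeta_K$. If $p_l$ fibers are assigned to $l$-bundles, the group contains $\prod_lz_l(z_l-1)\cdots(z_l-p_l+1)$ maps, where $\sum_lp_l\le p$. So $\operatorname{emb}(\mathbf F;\mathcal F)$ is a polynomial in $z$ of degree at most $p$. Its coefficients depend only on $\mathbf F$ and the $\zeta_l$.

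Now let $B(i)$ be a tree with branch set $\mathcal F$. Give $i$ the label $b$, and give the other nodes of the ball their true labels. Every copy of a motif $H$ through $i$ lies inside the ball, so there is none unless $H$ is a tree. For a tree, the number of copies is
$$\Psi_{H,b}(z)=\sum_{v:\,\chi(v)=b}\operatorname{emb}(H-v;\mathcal F),$$
where the components of $H-v$ are rooted at the neighbors of $v$.

For $r\ge2$, this is a polynomial of degree at most $r$. For $r\le1$, the tree is a single edge with labels $k,l$, and
$$\Psi_{H,b}(z)=\beta\,\big(1\{b=k\}z_l+1\{b=l\}z_k\big).$$
This is a linear map with a symmetric matrix. In all cases, the map $y\mapsto(\Psi_{H,b}(qy))_{b\in[K]}$ belongs to $\mathcal S_r$.

The balls are disjoint, so no copy of $H$ contains two switched nodes. The switch therefore changes $N_H$ by
$$\sum_j\{\Psi_{H,b_j}(qy_j)-\Psi_{H,a_j}(qy_j)\},$$
which is zero by (A.1). ∎

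The next lemma is the rank argument used to bound the Sperner capacity of the cyclic triangle [8, 9], written for a cycle of any length.

**Lemma A.4.** *Let $\ell\ge2$, and let $\phi$ map $\mathbb Z_\ell^k$ to a totally ordered set. At most $(\ell-1)^k$ points $z$ satisfy $\phi(z)>\phi(z+w)$ for all nonzero $w\in\{0,1\}^k$.*

*Proof.* Let $S$ be the cyclic shift matrix on $\mathbb Z_\ell$. The matrix $(\mathrm{Id}-S)^{\otimes k}$ has rank $(\ell-1)^k$ and unit diagonal. Its $(z,z')$ entry vanishes unless $z'-z\in\{0,1\}^k$. Restrict its rows and columns to the points in the statement, listed in order of $\phi$. The resulting submatrix is triangular with unit diagonal, so its size is at most the rank. ∎

**Proof of Theorem 4.1.** Put $m=ne^{-(J_r+\varepsilon)\lambda}\ge1$. For each permutation $\sigma$ of the labels, $\sigma\circ\hat{\mathbf c}$ is the maximizer of another criterion of the form (4.1). It is therefore enough to prove that $\mathbb P(|\hat{\mathbf c}-\mathbf c|\le m)\to0$ for every such criterion.

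Condition on the ordering used for ties. Let $\Phi^+(\cdot,\mathbf e)$ be the pair consisting of $\Phi_n(\cdot,\mathbf e)$ and the rank of $\mathbf e$, and compare pairs lexicographically. Then $\hat{\mathbf c}$ is the unique maximizer of $\Phi^+(N_{\mathcal H}(\mathbf e),\mathbf e)$.

For a permutation $\varphi$ of $[n]$, let $\hat{\mathbf e}(\varphi)$ be the maximizer of
$$\mathbf e\mapsto\Phi^+\big(N_{\mathcal H}(\mathbf e),\ \mathbf e\circ\varphi\big).$$
The estimate computed from the permuted network $(A_{\varphi(i)\varphi(j)})$ is $\hat{\mathbf e}(\varphi)\circ\varphi$, and the true labeling of that network is $\mathbf c\circ\varphi$. Take $\varphi$ uniform and independent of everything else. Since the model is exchangeable, $|\hat{\mathbf e}(\varphi)-\mathbf c|$ has the same law as $|\hat{\mathbf c}-\mathbf c|$.

Fix a network and types for which the conclusion of Lemma A.3 holds. The space $\mathcal S_r$ contains the constant scores, so (A.1) shows that $(b_j)$ is a rearrangement of $(a_j)$. Write $b_j=a_{\tau(j)}$, where the permutation $\tau$ of $[L]$ has order $\ell$. We have $\ell\ge2$ because $a_j\ne b_j$.

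Let $\gamma_g$ be the permutation of $[n]$ that sends $i_{gj}$ to $i_{g\tau(j)}$ for each $j$ and fixes the other nodes. These permutations commute and have order $\ell$. If switch $g$ is available at $\mathbf e$, its result is $\mathbf e\circ\gamma_g$.

Fix $\mathbf e$ with $|\mathbf e-\mathbf c|\le m$. The number $k$ of switches available at $\mathbf e$ is at least $R-m$, and applying one of them leaves the others available. For $z\in\mathbb Z_\ell^k$, let $\gamma^z=\prod_g\gamma_g^{z_g}$, the product being over these switches. Define
$$\phi(z)=\Phi^+\big(N_{\mathcal H}(\mathbf e),\ \mathbf e\circ\gamma^z\circ\varphi\big).$$
For nonzero $w\in\{0,1\}^k$, the labeling $\mathbf e\circ\gamma^w$ differs from $\mathbf e$ and has the same motif counts. Therefore $\hat{\mathbf e}(\gamma^z\circ\varphi)=\mathbf e$ implies that $\phi(z)>\phi(z+w)$ for all such $w$.

By Lemma A.4, for each $\varphi$ this happens for at most a fraction $(1-1/\ell)^k$ of the points $z$. Each $\gamma^z\circ\varphi$ is uniformly distributed, so averaging over $z$ gives
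$$\mathbb P_\varphi\{\hat{\mathbf e}(\varphi)=\mathbf e\}\le(1-1/\ell)^{R-m}.$$
At most $(3Kn/m)^m$ labelings lie within distance $m$ of $\mathbf c$. Hence
$$\mathbb P(|\hat{\mathbf c}-\mathbf c|\le m)\le o(1)+(3Kn/m)^m(1-1/\ell)^{R-m}.\tag{A.4}$$
The last term tends to zero, because $\log(n/m)=O(\lambda)$ and $R/m\ge e^{\varepsilon\lambda/2}$. ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Theorem 3.1(i) is a special case of Theorem 4.1 with $r=1$.

For an edge criterion, apply Lemma A.3 with $r=0$ and put $m=ne^{-(J_0+\varepsilon)\lambda}$. Suppose that some maximizer $\mathbf e$ has $|\sigma\circ\mathbf e-\mathbf c|\le m$. Apply any subset of the available switches to $\sigma\circ\mathbf e$, and then undo $\sigma$. This produces at least $2^{R-m}$ labelings with the same matrix $O$ as $\mathbf e$, and all of them are maximizers. A uniformly chosen maximizer thus has $d(\hat{\mathbf c},\mathbf c)\le m$ with probability at most $K!\,(3Kn/m)^m2^{-(R-m)}$. This tends to zero as in (A.4). ∎

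**Proof of the upper bounds in Theorems 3.1 and 3.2.** Let $r\in\{0,1\}$. We may assume that $J_r>\varepsilon$. Put $t=J_r-\varepsilon/2$ and choose $s(y)=Gy+g$ in $\mathcal S_r$ with $I(s)>t$, where $g=0$ if $r=0$.

Let $\phi_a=\max_{b\ne a}s_b-s_a$. By (3.2) and compactness, there is $\gamma>0$ such that $\phi_a\le-2\gamma$ on $\{\Lambda_a\le t\}$ for every $a$. Define
$$T(\mathbf e)=\frac1{2\mu_n}\sum_{kl}G_{kl}O_{kl}(\mathbf e)+g^Tf(\mathbf e).$$
As in [6, 23], we treat labelings near the truth and far from it separately.

*Step 1: there is $\delta>0$ such that, whp, every $\mathbf e$ with $|\mathbf e-\mathbf c|\le\delta n$ and $T(\mathbf e)\ge T(\mathbf c)$ satisfies $|\mathbf e-\mathbf c|\le ne^{-(J_r-\varepsilon)\lambda}$.*

Let $E(S)$ be the number of edges, including loops, inside a set $S$ of nodes. Write $\|\cdot\|_\infty$ for the largest absolute entry, and put $\xi=\gamma/(4\|G\|_\infty+1)$. Given the types, $E(S)$ has mean at most $C_1\lambda|S|^2/n$ for a constant $C_1$. Choose $\delta\le1/3$ with $3C_1\sqrt\delta\le\xi$. By Chernoff's bound, the probability that $E(S)>\xi\lambda|S|$ for some $S$ with $|S|\le\delta n$ is at most
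$$\sum_{1\le k\le\delta n}\Big(\frac{3n}k\Big)^k\Big(\frac{3C_1k}{\xi n}\Big)^{\xi\lambda k}\le\sum_{k\ge1}\delta^{(\xi\lambda/2-2)k}\to0.$$

Let $S=\{i:e_i\ne c_i\}$. Since $G$ is symmetric,
$$n\{T(\mathbf e)-T(\mathbf c)\}=\sum_{i\in S}\{s_{e_i}(Y_i)-s_{c_i}(Y_i)\}+\frac1{2\lambda}\sum_{i,j\in S}A_{ij}\big(G_{e_ie_j}-G_{e_ic_j}-G_{c_ie_j}+G_{c_ic_j}\big).$$
The last term is at most $4\|G\|_\infty E(S)/\lambda\le\gamma|S|$. Thus $T(\mathbf e)\ge T(\mathbf c)$ implies
$$\gamma|S|\le\sum_{i\in S}\{\phi_{c_i}(Y_i)+2\gamma\}\le\sum_{i=1}^n\{\phi_{c_i}(Y_i)+2\gamma\}_+.\tag{A.5}$$
The right side does not depend on $\mathbf e$, and we now bound its mean.

Given that $i$ has type $(a,x_u)$, the vector $\lambda Y_i$ is a sum of $n$ independent vectors, each equal to zero or to a coordinate vector. Its mean $z$ has entries $\lambda x_u\nu_{al}\{1+O(1/n)\}$. For an integer vector $k\ge0$ with $\|k\|_1\le n$, Chernoff's bound gives
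$$\mathbb P(\lambda Y_i=k\mid c_i=a,\theta_i=x_u)\le e^{-\mathcal K(k\|z)}=O\big(e^{-\lambda\Lambda_a(k/\lambda)}\big).$$

The $i$th term on the right of (A.5) is $O(1+\|Y_i\|_1)$, and it vanishes unless $\Lambda_a(Y_i)>t$. Outside a bounded set we have $\Lambda_a(y)\ge t+\|y\|_1$. Summing over $k$ shows that the term has mean at most $\lambda^{O(1)}e^{-t\lambda}$. Markov's inequality completes Step 1.

*Step 2: there is $\eta>0$ such that, whp, every $\mathbf e$ with $\|O(\mathbf e)/\mu_n-W\|_\infty\le2\eta$ satisfies $|\mathbf e-\sigma\circ\mathbf c|\le\delta n$ for some $\sigma$ that preserves $W$.*

Let $U_{ka}=n^{-1}\sum_i\theta_i1\{e_i=k,c_i=a\}$. The column sums of $U$ do not depend on $\mathbf e$ and converge to $\tilde\pi$. Bernstein's inequality and a union bound over the $K^n$ labelings give
$$\max_{\mathbf e}\|O(\mathbf e)/\mu_n-UPU^T\|_\infty\to0\quad\text{in probability};$$
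see Proposition 4.1 and (A.1) of [23]. By compactness, and because $\theta_i\ge x_1$, it suffices to prove the following claim. If $U\ge0$ has column sums $\tilde\pi$ and $UPU^T=W$, then $V=(U_{ka}/\tilde\pi_a)$ is a permutation matrix.

Let $(X,Z)$ have joint law proportional to $W$. Pass $X$ and $Z$ independently through the channel $V$ to obtain $(X',Z')$. Since $VWV^T=W$, the two pairs have the same law. Equality therefore holds in the data processing inequalities for mutual information,
$$\operatorname{MI}(X';Z')\le\operatorname{MI}(X';Z)\le\operatorname{MI}(X;Z).$$
It follows that $X$ and $Z$ are independent given $X'$. If $V_{ka}V_{kb}>0$, rows $a$ and $b$ of $W$ are then proportional, which forces $a=b$. Each row of $V$ thus has at most one positive entry, while each column sums to one. This proves the claim.

*Step 3: construct the criterion.* Set
$$F(X,f)=\frac12\sum_{kl}G_{kl}X_{kl}+g^Tf-C_2\big(\|X-W\|_\infty-\eta\big)_+.$$
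This function is Lipschitz, and it does not depend on $f$ when $r=0$.

Whp $\|O(\mathbf c)/\mu_n-W\|_\infty<\eta$. The sum of the entries of $O(\mathbf e)$ does not depend on $\mathbf e$, so on this event $\max_{\mathbf e}|T(\mathbf e)|\le C_3$ for a constant $C_3$. Choose $C_2>2C_3/\eta$. Every maximizer $\hat{\mathbf c}$ then has $\|O(\hat{\mathbf c})/\mu_n-W\|_\infty\le2\eta$.

By Step 2, $\hat{\mathbf c}$ lies within $\delta n$ of $\sigma\circ\mathbf c$ for some $\sigma$ that preserves $W$. The labeling $\sigma\circ\mathbf c$ incurs no penalty, so $T(\hat{\mathbf c})\ge T(\sigma\circ\mathbf c)$. By (S), the pair $(A,\sigma\circ\mathbf c)$ has the same law as $(A,\mathbf c)$. Step 1 therefore applies to each of the finitely many labelings $\sigma\circ\mathbf c$, and it gives the stated bound. ∎

**Proof of Corollary 3.1.** The statements about criteria follow from Theorem 3.1 with $\varepsilon$ small.

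For (i), apply one switch of Lemma A.3, with $r=1$, to $\mathbf c$. This preserves $O$, and it preserves $f$ because $(b_j)$ is a rearrangement of $(a_j)$. It changes exactly $L$ labels. All communities have linear size whp, so the result is a different partition.

For (ii), whp some $\sigma\circ\mathbf c$ maximizes the criterion of Theorem 3.1(ii), and all maximizers have this form. If $\mathbf e$ has the same counts as $\mathbf c$, then $\sigma\circ\mathbf e$ is also a maximizer. Hence $d(\mathbf e,\mathbf c)=0$. ∎

**Proof of Proposition 3.1.** (i) Take $s_a(y)=\sum_ly_l\log P_{al}-\|\nu_a\|_1$. Then $s\in\mathcal S_1$ and $s_b-s_a=\Lambda_a-\Lambda_b$. If $s_b(y)\ge s_a(y)$, then $\Lambda_a(y)=\max\{\Lambda_a(y),\Lambda_b(y)\}\ge I^*$.

(ii) Let $t_0$ be the right side of the formula. Taking $q=p_1$ and $q=p_2$ shows that $t_0<\min(m_1,m_2)$. Differentiation along the ray through a probability vector $q$ gives
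$$\min_{\alpha\ge0}\Lambda_a(\alpha q)=m_a\big(1-e^{-\mathcal K(q\|p_a)}\big).$$
Let $0\le t<\min(m_1,m_2)$. The set $\{\Lambda_a\le t\}$ omits the origin, and its radial projection onto the simplex is the closed interval
$$\big\{q:\ m_a\big(1-e^{-\mathcal K(q\|p_a)}\big)\le t\big\}.$$
As $s$ ranges over $\mathcal S_0$, the difference $s_1-s_2$ ranges over all linear functions. By (3.2), some $s\in\mathcal S_0$ has $I(s)>t$ exactly when the two intervals are disjoint, that is, when $t<t_0$. ∎

**Proof of Theorem 3.3.** (i) Let $M=\lceil r/2\rceil+1$. Let $\theta_i$ be uniform on the values $x_u=4^{u-1}x_1$, with $x_1$ chosen to give mean one. For $\eta>0$, take
$$P=\begin{pmatrix}1+\eta&2\\2&4\end{pmatrix},\qquad\text{so that}\qquad\nu_1=\Big(\frac{1+\eta}2,\,1\Big),\quad\nu_2=(1,2).$$
The second coordinate in (3.1) gives
$$I^*\ge\tfrac12\min_{u,v}\big(\sqrt{x_u}-\sqrt{2x_v}\big)^2\ge x_1/12.$$

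The points $y_j=2^jx_1(1/2,1)$, $0\le j\le2M-1$, lie on one ray. For odd $j$ we have $\Lambda_2(y_j)=0$. For even $j$,
$$\Lambda_1(y_j)\le\frac{x_M}2\{\eta-\log(1+\eta)\}\le\frac{x_M\eta^2}4.$$
If $I(s)>x_M\eta^2/4$, then by (3.2) the function $s_1-s_2$ changes sign at least $2M-1>r$ times on the open ray. No score in $\mathcal S_r$ does so. Hence $J_r/I^*\le3\cdot4^{M-1}\eta^2$, which is at most $\delta$ for small $\eta$.

(ii) We arrange $K-1$ communities on a spiral around the remaining one. The obstruction is the familiar fact that the cells of a maximum of affine functions cannot overlap cyclically along a direction; compare [14].

Put $k=K-2$, and name the communities $0,1,\dots,k,\star$. Let $v_0,\dots,v_k$ be equally spaced on the upper unit semicircle, from $(1,0)$ to $(-1,0)$, and let $v_\star=(0,0)$. Consecutive points on the semicircle are less than $3.15/k$ apart.

Let $\Gamma$ be the Gram matrix of these $K$ points after centering, and put $Z=(K\Gamma)^{1/2}$. Then $Z$ is symmetric and $Z\mathbf 1=0$. Give $\mathbb R^K$ the norm $(K^{-1}\sum_lz_l^2)^{1/2}$. The rows $Z_a$ have the same mutual distances as the points $v_a$, and they are orthogonal to the unit vector $\mathbf 1$. So there is an affine isometric embedding $\iota:\mathbb R^3\to\mathbb R^K$ with $\iota(v_a,\tau)=Z_a+\tau\mathbf 1$.

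For small $\eta>0$, let $P=\mathbf 1\mathbf 1^T+\eta Z$. Its entries are positive. Its rows are distinct and have equal sums, so no two are proportional. Let $\theta_i=1+\eta\tau_i$, where $\tau_i=j-k/2$ in community $j$. In community $\star$, let $\tau_i$ have any finitely supported law on $[-3k,3k]$ that has mean zero and charges both endpoints. Then $\mathbb E\theta_i=1$ and $\tilde\pi_l=\{1+O(\eta)\}/K$. All error terms below are uniform in this law.

Represent a type by the point $(v_a,\tau)\in\mathbb R^3$, and define $y(\xi)_l=\tilde\pi_l\{1+\eta\,\iota(\xi)_l\}$. The mean profile of the type is $y(v_a,\tau)+O(\eta^2)$. For bounded $\xi$, Taylor expansion gives
$$\Lambda_a(y(\xi))\le\frac{\eta^2}2\,\|\xi-(v_a,\tau)\|^2+O(\eta^3).$$
Points representing types from different communities are at distance at least one. By (3.1), $I^*\ge\eta^2/8-O(\eta^3)$.

Let $\Delta=(0.4/k,0,1)$, and consider the cycle $0\to1\to\dots\to k\to\star\to0$. For each step $a\to b$, choose two points as follows:

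| Step | $\xi$ | $\xi'$ |
|---|---|---|
| $j\to j+1$ | $\big((v_j+v_{j+1})/2,\ j-k/2\big)$ | $\xi+\Delta$ |
| $k\to\star$ | $(-1,0,k/2)$ | $(0,0,3k)$ |
| $\star\to0$ | $(0,0,-3k)$ | $(1,0,-k/2)$ |

In each case $\xi'-\xi$ is a positive multiple of $\Delta$. Also, $\xi$ is within $1.98/k$ of a type in community $a$, and $\xi'$ is within $1.98/k$ of a type in community $b$.

Suppose that an affine score $s$ satisfied
$$(s_b-s_a)(y(\xi))<0<(s_b-s_a)(y(\xi'))$$
at every step. Then the slope of $s_b\circ y$ along $\Delta$ would exceed that of $s_a\circ y$ at every step of the cycle, which is impossible. By (3.2),
$$J_1\le\frac{\eta^2}2\Big(\frac{1.98}k\Big)^2+O(\eta^3).$$
Hence $J_1/I^*\le15.7/k^2+O(\eta)$, which is at most $16/k^2$ for small $\eta$. ∎
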